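# Shape-Adaptive Semiparametric Contextual Dynamic Pricing and the Regret of Almost Every Demand Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual pricing with linear valuations, arbitrary covariates and an unknown $\beta$-Hölder demand link has minimax regret $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$. For $\beta>1$, we determine how far this rate can be improved on individual links. We attach to each link a covering number of its nearly optimal prices. One policy, told nothing about the shape of revenue, attains the regret determined by this number. For binary demand, we prove a matching local minimax lower bound around every link in the interior of the Hölder ball. When the valuation index ranges over an interval, the resulting exponent is never below

$$\rho_\star=\frac{2\beta-1}{\max\{3\beta-1,\;4\beta-3\}},$$

and it equals $\rho_\star$ for almost every link, multimodal or not. The minimax exponent can therefore be improved on almost every link when $\beta\ne2$, and on none when $\beta=2$. The policy also answers the best-of-both-worlds question of Gong, Zhang, Miao and Zhang (2026).

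**Keywords:** contextual dynamic pricing; shape adaptation; local minimax regret; generic demand; multimodal revenue.

## 1 Introduction

A seller who prices with covariates must learn how the covariates shift valuations and how demand falls as the price rises. The semiparametric model treats the shift as a linear index and the demand curve as an unknown smooth link. Gong et al. (2026) found its minimax regret for arbitrary covariates and unrestricted revenue shape. Their lower bound starts from a revenue curve that is exactly flat over an interval of prices.

Faster learning is known under strong unimodality, which requires revenue to fall quadratically away from a unique optimal price. When the link has more than two derivatives, Fan et al. (2026) obtain a smaller exponent under this condition. Gong et al. ask whether one policy can achieve both guarantees. The two results also leave open a broader question: which rate describes a link that is neither flat nor unimodal?

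We answer both questions by studying one link at a time. The difficulty of a link depends on how many separate pieces of it the seller must learn. A piece matters only if it contains a nearly optimal price for some context. Its length depends on the comparison to be made. Comparing distant prices requires the level of demand, which can be shared only over a short range. Comparing nearby prices requires the slope, and the data can be shared over a longer range. Counting the pieces gives both an upper and a lower bound on regret.

We then evaluate this count. Above two derivatives, almost every link is as easy as a strongly unimodal one, because revenue is rarely close to flat. Below two derivatives, almost every link is easy for another reason: its optimal prices, measured relative to the index, form a thin set, and most of the link never needs to be learned accurately. At exactly two derivatives, all links are equally hard. The typical exponent thus rises from $1/2$ to $3/5$ as $\beta$ goes from one to two, and then falls back toward $1/2$.

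## 2 Contributions and Related Literature

**Contributions.** There are three.

- **A shape-adaptive policy.** Its regret is controlled by a covering number of the unknown link (Theorem 5.1). It attains the unrestricted and the strongly unimodal minimax rates simultaneously.
- **A lower bound around every link.** For binary demand, the same quantity bounds the regret of every policy over a shrinking neighborhood of the link, even when the index is known (Theorem 5.3).
- **The rate of almost every link.** The smallest possible exponent is $\rho_\star$. An arbitrarily small random perturbation of any link attains it with probability one (Theorem 5.5).

### 2.1 Related Literature

**Semiparametric pricing.** Table 1 lists the closest results.

*Table 1. Regret up to logarithmic factors, in fixed dimension.*

| Work | Contexts | Smoothness | Links | Regret |
|---|---|---|---|---|
| Tullii et al. (2024) | Arbitrary | $\beta=1$ | All | $T^{2/3}$ |
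| Wang and Chen (2025) | i.i.d. | $\beta=2$ | Strongly unimodal | $T^{3/5}$ |
| Fan et al. (2026) | Arbitrary | $\beta\ge2$ | Strongly unimodal | $T^{(2\beta-1)/(4\beta-3)}$ |
| Gong et al. (2026) | Arbitrary | $\beta\ge1$ | All | $T^{(\beta+1)/(2\beta+1)}$ |
| This paper | Arbitrary | $1<\beta\le2$ | Almost all | $T^{(2\beta-1)/(3\beta-1)}$ |
| This paper | Arbitrary | $\beta\ge2$ | Almost all | $T^{(2\beta-1)/(4\beta-3)}$ |

Chai et al. (2026) obtain faster rates under diverse stochastic covariates and a shape condition. Our bounds concern the worst covariate sequence for each link.

We use two known kinds of perturbation: hidden peaks, as in Wang, Chen and Simchi-Levi (2021) and Gong et al., and local tilts at separated contexts, in the spirit of Fan et al. Those lower bounds choose their baseline link. Here the baseline is arbitrary, and the work lies in finding enough places where the perturbations do not interfere.

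**Instance-dependent regret.** Our covering number is related to the zooming numbers of Kleinberg, Slivkins and Upfal (2008) and Slivkins (2014). It differs in letting the covering radius depend on the diameter of the nearly optimal set. Dai, Lin and Slivkins (2026) study instance-wise pricing with menus. Local minimax benchmarks are standard in estimation; see Cai and Low (2015). Our policy takes its layers from Auer (2002), its sampling rule from Strehl and Littman (2007), and its pilot and permanent labels from Gong et al.

**Random functions.** Our use of "almost every" is modeled on the relative prevalence of Anderson and Zame (2001). The thinness of the optimal set parallels results of Sinai (1992) and Molchan (2017) on convex minorants of integrated Brownian and fractional Brownian motion. We need a statement for arbitrary baselines and nearly optimal points. We prove it by varying one coefficient at a time, as in the smoothed analysis of Beier and Vöcking (2006).

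**Organization.** Section 3 defines the model and the covering number. Section 4 gives the policy, Section 5 the regret bounds, and Section 6 the remaining questions. Proofs are in the appendix.

## 3 Problem Formulation

**Notation.** Fix a known $\beta>1$, and let $\varpi$ be the largest integer below $\beta$. The class $\mathcal H(\beta,L)$ consists of functions whose $\varpi$th derivative is $(\beta-\varpi)$-Hölder with constant $L$. Positive constants $c,C$ may change between occurrences. They depend on the fixed primitives, including the dimension. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and logarithmic factors.

**Basic model.** We use the model of Gong et al., with prices and quantities scaled to $[0,1]$. In round $t$ the seller sees a covariate $x_t$ in a bounded set $\mathcal X\subset\mathbb R^d$. It may depend on the past. The *index* is $u_t=x_t^\top\theta_\star$, where $\theta_\star$ is unknown and bounded, and

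$$\mathcal U:=\{x^\top\theta_\star:x\in\mathcal X\}\subset[B_0,1-B_0],\qquad 0<B_0<1/2.$$

The valuation $v_t$ is $u_t$ plus an independent mean-zero shock with a fixed law on $[-B_0,B_0]$. After posting $p_t$, the seller observes a quantity $y_t\in[0,1]$, which is positive exactly when $v_t\ge p_t$. Given the valuation and the past, its mean is a fixed function of $v_t-p_t$.

Expected demand is therefore $g(p_t-u_t)$ for an unknown *link* $g$. We assume $g\in\mathcal H(\beta,L)$. The link vanishes from $B_0$ onward, and its derivatives up to order $\varpi$ are bounded by a constant. Let $L_1$ bound $|g'|$.

Demand is *binary* if $y_t=\mathbf 1\{v_t\ge p_t\}$. A *binary link* is thus the survival function of a mean-zero law on $[-B_0,B_0]$.

**Revenue and regret.** In terms of the *residual* $w=p-u\in[-u,1-u]$, define

$$R_u(w)=(u+w)g(w),\qquad V(u)=\max_wR_u(w),\qquad \Delta(u,w)=V(u)-R_u(w).$$

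Then $\mathrm{Reg}(T)=\sum_t\Delta(u_t,p_t-u_t)$. We write $\Delta_g$ when the link must be named.

When $\beta<2$, we also assume that $V$ is bounded below by a positive constant. This is automatic for binary demand, since $\mathbb P(v_t\ge B_0/2)\ge B_0/2$ gives $V\ge B_0^2/4$.

**Shape complexity.** For $0<\varepsilon\le1$, put $h=\varepsilon^{1/\beta}$ and

$$S_u(\varepsilon)=\{w:\Delta(u,w)\le\varepsilon\},\qquad D_u=\operatorname{diam}S_u(\varepsilon),\qquad H_u=\Big(\frac{\varepsilon}{\min\{D_u,h\}}\Big)^{1/(\beta-1)}\ge h.$$

A polynomial approximation on an interval of length $H$ has level error $H^\beta$ and slope error $H^{\beta-1}$. So $H_u$ is the largest bandwidth at which the points of $S_u(\varepsilon)$ can be compared to accuracy $\varepsilon$.

**Definition 3.1.** Let $N_g(\varepsilon)$ be the smallest size of a family of intervals with the following property: for every $u\in\mathcal U$, each $w\in S_u(\varepsilon)$ lies in a member of length at most $H_u$. Set

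$$\mathfrak R_g(T)=\sup_{0<\varepsilon\le1}\min\{T\varepsilon,\;N_g(\varepsilon)/\varepsilon\}.$$

Always $\mathfrak R_g(T)\ge\sqrt T$. If $N_g(\varepsilon)\asymp\varepsilon^{-z}$, then $\mathfrak R_g(T)\asymp T^{(z+1)/(z+2)}$. Define

$$z_\star=\min\Big\{\frac{\beta-1}{\beta},\frac1{2\beta-2}\Big\},\qquad\text{so that}\qquad\rho_\star=\frac{z_\star+1}{z_\star+2}.$$

**Proposition 3.2 (Range of the complexity).**

(a) $N_g(\varepsilon)\le3\varepsilon^{-1/\beta}$, $\;D_u\ge c\varepsilon^{1/\min\{\beta,2\}}$, and $H_u\le C\varepsilon^{1/\max\{\beta,2\beta-2\}}$.

(b) If $g$ is binary and $\mathcal U$ is a nondegenerate interval, then $N_g(\varepsilon)\ge c\varepsilon^{-z_\star}$.

(c) Let $\varepsilon\le\varepsilon'\le\min\{4\varepsilon,1\}$. If, for every $u\in\mathcal U$, the $\varepsilon$-optimal residuals of a link $\tilde g$ lie in $S_u(\varepsilon')$, then $N_{\tilde g}(\varepsilon)\le CN_g(\varepsilon')$.

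## 4 Algorithm

The policy eliminates prices through layers of increasing accuracy. In each layer, the diameter of the surviving set determines the bandwidth and whether to estimate revenues or their differences. Set

$$\iota=\log T,\qquad\lambda=\iota^{-2/(\beta-1)},\qquad\eta=\lambda T^{-1/4},\qquad J=\lceil\log_2\sqrt T\rceil.$$

We assume throughout that $T$ exceeds a sufficiently large constant.

### 4.1 Pilot Estimation

We use the uniform-price pilot of Gong et al., with the following guarantee.

**Lemma 4.1** (Gong et al., 2026, Lemmas 4.1 and 5.3). The pilot takes at most $C\eta^{-2}\iota^2$ rounds. With probability at least $1-1/T$, on every other round it supplies $\hat u_t$ with $|\hat u_t-u_t|\le\eta$.

The pilot thus costs $\widetilde O(\sqrt T)$. When $\beta<2$, the deepest layers need bins narrower than $\eta$, and a more accurate pilot can be too expensive. In those layers we label a price by its estimated demand. Among nearly optimal prices, demand determines the residual.

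### 4.2 Level and Difference Regression

Let $\Phi(x,p)$ list all monomials in $(x,p)$ of degree at most $\varpi+1$. There are two kinds of query.

- A *level query* at $p$ has feature $\phi=\Phi(x_t,p)$, and its target is the expected revenue at $p$. To sample it, post $p$ and record $py_t$.
- A *difference query* at $(p,p_0)$ has feature $\phi=\Phi(x_t,p)-\Phi(x_t,p_0)$, and its target is the difference of expected revenues. To sample it, toss a fair coin. Either post $p$ and record $2py_t$, or post $p_0$ and record $-2p_0y_t$.

Each record is bounded and unbiased for its target. A regression with past samples $(\phi_i,Y_i)$ has Gram matrix $M=I+\sum_i\phi_i\phi_i^\top$ and predicts $\phi^\top M^{-1}\sum_i\phi_iY_i$.

### 4.3 Layered Decision Making

**Algorithm 1.** On a round not taken by the pilot, let $\mathcal A_0=\{1/T,2/T,\dots,1\}$. For $s=0,\dots,J-1$, put $\varepsilon=2^{-s}$, $h=\varepsilon^{1/\beta}$ and $D=\operatorname{diam}\mathcal A_s$, and proceed as follows.

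1. *Choose the mode.* If $\beta>2$ and $D\le\lambda h$, use difference queries with $p_0=\min\mathcal A_s$. In that case let $H$ be the largest of $h,2h,4h,\dots$ not exceeding $\min\{1,(\varepsilon/D)^{1/(\beta-1)}\}$. Otherwise use level queries and $H=h$. Put $r=\lambda H$.
2. *Label the prices.* If $r\ge\eta$, give $p\in\mathcal A_s$ the label $\lfloor(p-\hat u_t)/r\rfloor$. Otherwise give it the label $\lfloor\hat R_{s-1}(p)/(pr)\rfloor$. Each combination of layer, mode, $H$ and label has its own regression.
3. *Sample if necessary.* If some query has $\|\phi\|_{M^{-1}}>\varepsilon/\iota$ in its regression, sample it, update that regression, and end the round.
4. *Eliminate.* Otherwise let $\hat R_s(p)$ be the predictions, and keep
$$\mathcal A_{s+1}=\{p\in\mathcal A_s:\hat R_s(p)\ge\max\hat R_s-\varepsilon/8\}.$$

If no layer samples, post any price in $\mathcal A_J$.

The case $r<\eta$ occurs only if $\beta<2$ and $s\ge1$. The previous layer has then supplied level predictions.

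**Proposition 4.2 (Confidence bound).** Each regression of layer $s$ takes at most $C4^s\iota^3$ samples. With probability at least $1-2/T$, the pilot is accurate, every prediction of layer $s$ is within $2^{-s}/16$ of its target, and every active set satisfies $\mathcal A_s-u_t\subset S_{u_t}(2^{-s})$.

## 5 Regret Analysis

### 5.1 Upper Bound

The layer with accuracy $\varepsilon$ uses about $N_g(\varepsilon)$ regressions. Each takes about $\varepsilon^{-2}$ samples, and each sample costs at most $\varepsilon$.

**Theorem 5.1 (Regret upper bound).** For every instance and every covariate sequence, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Reg}(T)]\le C(\log T)^C\,\mathfrak R_g(T).$$

The constant is uniform over links, and $\mathcal U$ may be replaced by any fixed subset containing the indices $u_t$.

**Corollary 5.2 (Best of both worlds).** Algorithm 1 always has regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$. Suppose in addition that $\beta\ge2$ and $\Delta(u,w)\ge\kappa(w-w^\star(u))^2$ for some $\kappa\in(0,1]$ and all $u\in\mathcal U$ and $w$. Then, without knowing this, it has regret

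$$\widetilde O\big(\kappa^{-1/(4\beta-3)}\,T^{(2\beta-1)/(4\beta-3)}\big).$$

The first claim follows from Proposition 3.2(a). For the second, $D_u\le2\sqrt{\varepsilon/\kappa}$ gives $N_g(\varepsilon)\le C(\kappa\varepsilon)^{-1/(2\beta-2)}$.

### 5.2 Lower Bound

For the rest of Section 5, demand is binary and $\mathcal U$ is a nondegenerate compact interval. Fix $L_0<L$. Constants may now depend on $L-L_0$ and on the length of $\mathcal U$.

A policy designed for one link has no regret on it, so a lower bound must involve neighboring links. Let $\mathcal P(g,\delta)$ consist of the instances with parameter $\theta_\star$, a binary link $\tilde g\in\mathcal H(\beta,L)$, and deterministic covariates, such that

$$\|\tilde g-g\|_\infty\le\sqrt\delta,\qquad|\Delta_{\tilde g}(u_t,w)-\Delta_g(u_t,w)|\le\tfrac12\Delta_g(u_t,w)+\delta\quad\text{for all }t,w.$$

These instances have the revenue shape of $g$ down to resolution $\delta$. Write

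$$\mathcal M_T(g,\delta)=\inf_\pi\sup_{\mathcal P(g,\delta)}\mathbb E^\pi[\mathrm{Reg}(T)],$$

where the policy may know $g$ and $\theta_\star$.

**Theorem 5.3 (Local minimax regret).** There are constants $c,C_\star$ such that, for every binary link $g\in\mathcal H(\beta,L_0)$, every $\varepsilon\le c$ and every $T\ge\varepsilon^{-2}$,

$$c\min\Big\{T\varepsilon,\frac{N_g(\varepsilon)}{\varepsilon\log^2(1/\varepsilon)}\Big\}\le\mathcal M_T(g,C_\star\varepsilon)\le\widetilde O\big(T\varepsilon+\mathfrak R_g(T)\big).$$

Choose $\varepsilon\ge T^{-1/2}$ to attain the supremum in Definition 3.1 within a factor of two. By Proposition 3.2(a), this $\varepsilon$ tends to zero polynomially in $T$. The lower bound becomes $c\,\mathfrak R_g(T)/\log^2T$, which matches the guarantee of Algorithm 1 at $g$. The upper bound limits how much harder the neighbors can be than $g$.

**Corollary 5.4.** For every such link and all large $T$,

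$$\mathcal M_T\big(g,C_\star T^{-1/(z_\star+2)}\big)\ge cT^{\rho_\star}/\log^2T.$$

If $N_g(\varepsilon)=\widetilde\Theta(\varepsilon^{-z})$, then

$$\mathcal M_T\big(g,C_\star T^{-1/(z+2)}\big)=\widetilde\Theta\big(T^{(z+1)/(z+2)}\big).$$

In particular, when $\beta=2$, the local minimax regret is $\widetilde\Theta(T^{3/5})$ at every such link.

These statements follow by substitution, using Proposition 3.2(a) and (b).

**Construction overview.** We pack the nearly optimal residuals at their own bandwidths. If a context has several distant nearly optimal prices, we hide a peak at one of them. If its nearly optimal prices are close together, we tilt the link around them.

A tilt is hard to detect only if revenue falls quadratically across its support, and an arbitrary link need not have this property. We obtain it by moving to a context whose nearly optimal set is locally the widest.

### 5.3 Typical Links

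**Theorem 5.5 (Almost every link).** There is a random binary link $G$, with law depending only on $(\beta,L,B_0)$, that has the following property. For every binary link $g_0\in\mathcal H(\beta,L_0)$ and every sufficiently small $\sigma>0$, the link

$$g=(1-\sigma)g_0+\sigma G$$

belongs to $\mathcal H(\beta,L)$, and almost surely $N_g(\varepsilon)=\widetilde\Theta(\varepsilon^{-z_\star})$.

Consequently, almost surely, Algorithm 1 has regret $\widetilde O(T^{\rho_\star})$ on $g$ for every covariate sequence, and the local minimax regret in Corollary 5.4 is $\widetilde\Theta(T^{\rho_\star})$. The constants may depend on $g$.

The perturbation changes the shock distribution of a fraction $\sigma$ of the customers. It is drawn once and does not depend on $T$. The covariates may be chosen with knowledge of it.

**Remark 5.6 (Explicit links).** For $\beta>2$, the same conclusion holds for every binary $C^3$ link in $\mathcal H(\beta,L_0)$ such that $(1/g)''$ has only simple zeros on $\{0<g<1\}$. Revenue may have any number of modes.

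At the other extreme, a flat optimal interval gives $N_g(\varepsilon)\asymp\varepsilon^{-1/\beta}$. For $\beta<2$, so does every binary link with Lipschitz derivative. In that range the improvement comes from the link being as rough as the class permits.

## 6 Conclusion and Future Research

For $\beta\neq 2$, the minimax exponent of Gong et al. is driven by exceptional links. One policy keeps their guarantee and attains the smallest possible local exponent on almost every binary link.

The results have several limits. We do not treat $\beta=1$, where demand labels no longer gain accuracy from one layer to the next. The lower bound and the genericity theorem concern binary demand; with quantities, the answer should also depend on what a quantity reveals about the valuation. Finally, we have not optimized the logarithmic factors or the dependence on dimension.

## Appendix A: Proofs

**Proof roadmap.** Section A.1 collects facts about nearly optimal residuals. Section A.2 analyzes the policy, Section A.3 proves the lower bound, and Section A.4 treats random links. The last two sections are independent of each other.

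### A.1 Proofs for the Model

Extend a binary link by $1$ on the left and $0$ on the right. Then $V(u)$ is the maximum of $R_u$ over all of $\mathbb R$. We repeatedly use

$$R_{u'}(w)-R_u(w)=(u'-u)g(w).\tag{1}$$

It shows that $V$ is convex and that $\Delta(\cdot,w)$ is convex and $1$-Lipschitz.

**Lemma A.1.** There are $c_0,\varrho,\varepsilon_0>0$, depending only on $(\beta,L,B_0)$, with the following property. If $g$ is binary and $w\in S_u(\varepsilon_0)$, then every $w'$ within $\varrho$ of $w$ satisfies

$$u+w'\ge c_0,\qquad c_0\le g(w')\le1-c_0,\qquad g'(w')\le-c_0.$$

Moreover, $|g(w')-g(w)|\ge c_0|w'-w|$ for all $w'\in[-1,1]$.

*Proof.* For small $\varepsilon_0$, both $u+w$ and $g(w)$ are at least $B_0^2/8$. The derivative $R_u'$ has a uniform modulus of continuity on $[-2,2]$, and $R_u\le R_u(w)+\varepsilon_0$. Hence $|R_u'(w)|\le B_0^2/16$ if $\varepsilon_0$ is small enough. It follows that

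$$g'(w)=\frac{R_u'(w)-g(w)}{u+w}\le-c.$$

Half of this bound persists on a neighborhood of fixed radius $2\varrho$. The claims follow because $g$ is nonincreasing with values in $[0,1]$. ∎

By (1), the demand at an optimal residual is nondecreasing in $u$. By Lemma A.1, optimal residuals are therefore nonincreasing in $u$.

**Proof of Proposition 3.2.** (a) The first bound follows by covering $[-1,1]$ with intervals of length $h$. Revenue is nonnegative and vanishes at prices $0$ and $1$, so it has an interior maximizer $w^\star$. Taylor's theorem gives $\Delta(u,w)\le C|w-w^\star|^{\min\{\beta,2\}}$. This yields the bound on $D_u$, and hence the bound on $H_u$.

(b) An optimal residual $w$ for $u$ satisfies $u=-w-g(w)/g'(w)$. By Lemma A.1, two optimal pairs $(u,w)$ and $(u',w')$ satisfy

$$|u-u'|\le C|w-w'|^{\min\{\beta-1,1\}}.\tag{2}$$

By (a), one covering interval can thus contain optimal residuals only for a set of indices of diameter at most $C\varepsilon^{z_\star}$. These sets cover $\mathcal U$, which proves (b).

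If $g'$ is Lipschitz, (2) holds with exponent one. This proves the claim for $\beta<2$ in Remark 5.6.

(c) The bandwidth of $\tilde g$ at accuracy $\varepsilon$ is at least $4^{-1/(\beta-1)}$ times that of $g$ at accuracy $\varepsilon'$. Split each interval of a cover for $g$ into boundedly many equal parts. ∎

### A.2 Proofs for the Policy

**Proof of Proposition 4.2.** Fix a regression of layer $s$, and put $\varepsilon=2^{-s}$.

*Step 1: Sample count and noise.* Each sample multiplies $\det M$ by at least $1+\varepsilon^2/\iota^2$, and $\log\det M\le C\iota$. So the regression has $n\le C\iota^3/\varepsilon^2$ samples.

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable features and bounded martingale differences $e_i$. It gives, with probability at least $1-\delta$ and at all times,

$$\Big\|\sum_i\phi_ie_i\Big\|_{M^{-1}}\le C\sqrt{\log\det M+\log(1/\delta)}.$$

At most $T$ regressions receive samples. Number them in order of their first sample and take $\delta=T^{-2}$. With probability at least $1-1/T$, all these norms are at most $C\sqrt\iota$.

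We work on this event and that of Lemma 4.1. We argue by induction over rounds and layers, assuming that all earlier predictions and all active sets formed so far satisfy the proposition.

*Step 2: Residuals with one label are close.* We claim that all residuals queried in the regression lie in an interval of length $Cr$. For pilot labels this follows from $\eta\le r$. In difference mode, the reference price is within $D\le r$ of the queried price, so the claim includes it.

For demand labels, $h<T^{-1/4}$, and hence $\varepsilon\le r$ for large $T$. The lower bound on $V$ keeps active prices and their demands above a constant. The estimate $\hat R_{s-1}(p)/p$ is therefore within $Cr$ of the true demand.

Let $w<w'$ have the same label, with $w\in S_u(\varepsilon)$. Then $|g(w)-g(w')|\le Cr$. Since $g(w')>0$, we have $w'\le B_0$, so the price $u+w'$ is feasible. The inequality $R_u(w')\le R_u(w)+\varepsilon$ gives

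$$(w'-w)g(w')\le|g(w)-g(w')|+\varepsilon\le Cr.$$

This proves the claim.

*Step 3: Prediction error.* Let $P$ be the Taylor polynomial of $g$ of degree $\varpi$ at one of these residuals. On the interval of Step 2, $|g-P|\le Cr^\beta$ and $|g'-P'|\le Cr^{\beta-1}$. Also, $pP(p-x^\top\theta_\star)=\Phi(x,p)^\top\gamma$ for a vector with $\|\gamma\|\le C$.

Each target therefore differs from $\phi^\top\gamma$ by at most $Cr^\beta$ in level mode, and by at most $CDr^{\beta-1}$ in difference mode. Both bounds are at most $\mu:=C\varepsilon/\iota^2$. A prediction is made only when $\|\phi\|_{M^{-1}}\le\varepsilon/\iota$, so its error is at most

$$\|\phi\|_{M^{-1}}\big(C\sqrt\iota+\|\gamma\|+\mu\sqrt n\big)+\mu\le C\varepsilon/\sqrt\iota\le\varepsilon/16.$$

*Step 4: Elimination.* Within a layer, the targets equal the revenues up to a common constant. Hence the best grid price survives, and every survivor is within $\varepsilon/4$ of it in revenue. The grid loses at most $C/T\le\varepsilon/4$. Thus $\mathcal A_{s+1}-u_t\subset S_{u_t}(\varepsilon/2)$. ∎

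**Proof of Theorem 5.1.** Work on the event of Proposition 4.2, and fix a layer, a mode and $H$. Every queried residual lies in some $S_u(\varepsilon)$ with $D_u\ge D$. In each case $H_u\le C\iota^CH$:

- In difference mode, $H_u\le(\varepsilon/D)^{1/(\beta-1)}$, and $H_u\le C$ by Proposition 3.2(a).
- In level mode with $\beta>2$, we have $D_u>\lambda h$.
- For $\beta\le2$, we have $H_u\le Ch$.

The queried residuals are therefore covered by $N_g(\varepsilon)$ intervals of length $C\iota^CH$. Each interval produces at most $C\iota^C$ labels. For demand labels, this uses the Lipschitz continuity of $g$ and Step 2 above.

There are $O(\iota)$ values of $H$. So the layer samples at most $\min\{T,C\iota^CN_g(\varepsilon)/\varepsilon^2\}$ times, at a cost of at most $\varepsilon$ each. Sum over the $J$ layers. Pilot rounds, rounds that pass all layers, and the failure event add $\widetilde O(\sqrt T)$. Finally, $\sqrt T\le\mathfrak R_g(T)$. ∎

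### A.3 Proof of the Lower Bound

Fix $g$ and a small $\varepsilon$. The symbols $R$, $V$, $\Delta$ and $S_u$ refer to $g$.

**Lemma A.2 (Hard family).** There are blocks $i=1,\dots,n$, each consisting of an index $u^i\in\mathcal U$ and $K_i\ge2$ functions $\zeta_{i1},\dots,\zeta_{iK_i}$. Functions in different blocks have disjoint supports, and $K=\sum_iK_i$ satisfies

$$cN_g(\varepsilon)/\log^2(1/\varepsilon)\le K\le C/h.$$

Put $\zeta_{i0}=0$ and $g_\omega=g+\sum_i\zeta_{i\omega_i}$, where $\omega_i\in\{0,\dots,K_i\}$. Then:

- **(H1)** Each $g_\omega$ is a binary link in $\mathcal H(\beta,L)$, with values in $[c_0/2,1-c_0/2]$ on all the supports.
- **(H2)** $\sum_{j,k}\zeta_{jk}(w)^2\le C\varepsilon(\Delta(u^i,w)+\varepsilon)$ for all $i$ and $w$.
- **(H3)** For each $i$ there are disjoint sets $Q_{i1},\dots,Q_{iK_i}$ such that $\Delta_{g_\omega}(u^i,w)\ge\varepsilon/2$ whenever $\omega_i=k\ge1$ and $w\notin Q_{ik}$.

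Property (H2) gives $|g_\omega-g|\le\Delta(u^i,\cdot)/2+C\varepsilon$. The optimal revenue at $u^i$ therefore changes by at most $C\varepsilon$, and

$$|\Delta_{g_\omega}(u^i,w)-\Delta(u^i,w)|\le\tfrac12\Delta(u^i,w)+C\varepsilon.\tag{3}$$

*Proof.* We use large constants $A,A_1,A_2,A_3$, chosen in that order, with $A_2\ge A_1$. Put $b(D)=(\varepsilon/D)^{1/(\beta-1)}$. Call an index $u$ *wide* if $D_u>Ah$, and *narrow* otherwise.

*Step 1: Packing.* For $H=h,2h,4h,\dots$, take a maximal $A_3H$-separated subset of

$$\bigcup\{S_u(\varepsilon):u\in\mathcal U,\ H\le H_u<2H\}.$$

If it has $n_H$ points, then $N_g(\varepsilon)\le CA_3\sum_Hn_H$. Fix $H$ with $n_H\ge cN_g(\varepsilon)/\log(1/\varepsilon)$. Pair each of its points with an index from the defining union.

*Step 2: Moving to locally widest indices.* Leave pairs with wide indices unchanged. In a pair with a narrow index, first replace the residual by an optimal one. This moves it by at most $Ah$.

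Given the current pair $(u,w)$, look for $u'\in\mathcal U$ that has $D_{u'}>2D_u$ and an optimal residual $w'$ within $A_2b(D_u)$ of $w$. If one exists, move to $(u',w')$. Stop when the index is wide or no move exists.

Initially $b(D_u)\le H_u<2H$, and $b(D_u)$ decreases geometrically. The total displacement is thus at most $C(A+A_2)H$. Call the final pairs *anchors*. For large $A_3$, their residuals are $10(A+A_2)H$ apart.

Discard each narrow anchor $(u,w)$ for which an endpoint of $\mathcal U$ has an optimal residual within $A_2b(D_u)$ of $w$. Since no move exists, the $\varepsilon$-optimal set of that endpoint has diameter at most $2Ah$. By separation, at most two anchors are discarded. This is negligible by Proposition 3.2(b).

We can now keep $cN_g(\varepsilon)/\log^2(1/\varepsilon)$ anchors that are either all wide, or all narrow with diameters within a factor of two of each other.

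*Step 3: Quadratic growth at a narrow anchor.* Let the anchor be $(u,w_0)$, and put $D=D_u$ and $Z=A_2b(D)$. We show that

$$\Delta(u,w)+\varepsilon\ge c\,\varepsilon\,\frac{\min\{|w-w_0|,Z\}^2}{D^2},\tag{4}$$

with $c$ independent of $A_2$.

Put $\tau=\varepsilon/(5L_1D)$. Suppose that $a\in\mathcal U$ has an optimal residual $w_a$ within $Z-3D$ of $w_0$. We claim that all optimal residuals of indices in $[a,a+\tau]\cap\mathcal U$ are at distance less than $3D$ from $w_a$.

Otherwise, let $a'$ be the least such index having an optimal residual $w'$ with $|w'-w_a|\ge3D$. It exists by compactness, and $a'>a$ because $D_a\le2D$. Taking limits from the left shows that $a'$ also has an optimal residual within $3D$ of $w_a$. The stopping rule of Step 2 then gives $D_{a'}\le2D$, so $|w'-w_a|\le5D$. By (1),

$$\Delta(a',w_a)\le\tau|g(w')-g(w_a)|\le\varepsilon.$$

Thus $D_{a'}\ge3D$, a contradiction. This proves the claim.

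Because the anchor was not discarded, the claim also shows that $[a,a+\tau]$ contains no endpoint of $\mathcal U$. The same argument works to the left. By iteration, whenever $3kD\le Z$, each index $u\pm k\tau$ has an optimal residual $w_k$ within $3kD$ of $w_0$.

Given $w$, put $z=\min\{|w-w_0|,Z\}$ and $k=\lfloor c_0z/(6L_1D)\rfloor$. Choose the sign in $u\pm k\tau$ to be that of $g(w)-g(w_0)$. Optimality of $w_k$, identity (1) and Lemma A.1 give

$$\Delta(u,w)\ge R_u(w_k)-R_u(w)\ge k\tau(c_0z-3L_1kD)\ge\tfrac35\varepsilon k^2.$$

This proves (4).

*Step 4: Tilts at narrow anchors.* Fix a smooth odd function $\psi_1$, supported in $(-1,1)$, with $|\psi_1(z)|\le|z|$ and $\psi_1(z)=z$ on $[-1/2,1/2]$. Each anchor forms a block with index $u$ and the two functions $\pm\zeta$, where

$$\zeta(w)=\frac{4\varepsilon\ell}{c_0D}\,\psi_1\Big(\frac{w-w_0}{\ell}\Big),\qquad\ell=A_1b(D).$$

A sum of these functions over the blocks has Hölder constant at most $CA_1^{1-\beta}$. Choose $A_1$ so that this is at most $L-L_0$ and $\ell\ge2D$. The latter is possible because $D\le Ah$.

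By Proposition 3.2(a), both $\ell$ and $\|\zeta'\|_\infty$ tend to zero with $\varepsilon$. Lemma A.1 then shows that monotonicity and the required range are preserved. Since $\int\zeta=0$, the shock keeps mean zero. This proves (H1).

On the block's own support, (H2) follows from (4) and $|\zeta(w)|\le C\varepsilon|w-w_0|/D$. The other supports are at distance at least $Z\ge\ell$ from $w_0$. Their functions are bounded by $C\varepsilon\ell/D$, because the diameters are comparable. So (4) gives (H2) there as well.

The constants in (H2) and (3) do not depend on $A_2$. For large $A_2$, (3) and (4) therefore give $\Delta_{g_\omega}(u,\cdot)\ge\varepsilon$ on the supports of all other blocks.

Some $w'\in S_u(\varepsilon)$ has $D/2\le|w'-w_0|\le D$. Change the sign of $\zeta$ if necessary so that $\zeta(w')>0$. The optimal revenue is then at least $V(u)+\varepsilon$ under $+\zeta$, as seen at $w'$. It is at least $V(u)$ under $-\zeta$, as seen at $w_0$. Take

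$$Q_{i1}=\{w:R_u(w)+(u+w)\zeta(w)>V(u)+\varepsilon/2\},$$
$$Q_{i2}=\{w:R_u(w)-(u+w)\zeta(w)>V(u)-\varepsilon/2\}.$$

These sets are disjoint because $R_u\le V(u)$. This proves (H3).

*Step 5: Grouping wide anchors.* Put $\Lambda=3/c_0$. Divide $\mathcal U$, from left to right, into closed cells on which the largest distance between $V$ and its chord equals $\varepsilon$. It may be smaller on the last cell. Since $\Delta(\cdot,w)$ differs from $V$ by an affine function, the cells have two properties.

(i) A residual that is $\varepsilon$-optimal somewhere in a cell is $2\varepsilon$-optimal at one of its endpoints.

(ii) If more than $4\Lambda$ cells other than the last lie between $u<u'$, then $S_u(\Lambda\varepsilon)$ lies strictly to the right of $S_{u'}(\Lambda\varepsilon)$.

For (i), the chord of $\Delta(\cdot,w)$ is at most $2\varepsilon$ at some point, and hence at an endpoint. For (ii), suppose that $w\le w'$ belong to the two sets respectively. Then $g(w)\ge g(w')$, so (1) gives $\Delta(u',w)\le2\Lambda\varepsilon$. The nonnegative convex function $\Delta(\cdot,w)$ thus has variation at most $4\Lambda\varepsilon$ on $[u,u']$. Each of the cells contributes at least $\varepsilon$, a contradiction.

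Assign each anchor to a cell containing its index. In a cell with $m\ge1$ anchors, we can find one index with at least $\max\{2,m/2\}$ residuals that are $2\varepsilon$-optimal and $Ah$ apart. For $m\ge3$, use (i). For $m\le2$, use the two extreme $\varepsilon$-optimal residuals of one wide index.

List the occupied cells in order. Keep the residue class of ranks modulo $3\lceil4\Lambda+2\rceil$ that has the most selected residuals. Each kept cell is a block, with selected index $u^i$ and selected residuals $w_{i1},\dots,w_{iK_i}$. Only a constant factor has been lost.

Between consecutive kept cells lie two occupied cells that are far enough from both for (ii) to apply. Their anchors lie between the two sets $S_{u^i}(\Lambda\varepsilon)$ and are at least $Ah$ apart. Hence the sets $S_{u^i}(\Lambda\varepsilon)$ of different blocks are at least $Ah$ apart.

*Step 6: Peaks at wide anchors.* Fix a smooth function $\psi_2$, supported in $(-1,1)$, with $\psi_2(0)=1$, $|\psi_2|\le1$ and $\int\psi_2=0$. Put

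$$\zeta_{ik}(w)=\Lambda\varepsilon\,\psi_2\Big(\frac{2(w-w_{ik})}{Ah}\Big),\qquad Q_{ik}=(w_{ik}-Ah/2,\;w_{ik}+Ah/2).$$

The supports are disjoint, so (H2) holds. Any sum of these functions has Hölder constant at most $C\Lambda A^{-\beta}$. For large $A$, (H1) follows as in Step 4.

If $\omega_i=k$, the perturbed revenue for $u^i$ at $w_{ik}$ is at least $V(u^i)+\varepsilon$. Outside $Q_{ik}$ it is at most $V(u^i)$, because the supports of the other blocks avoid $S_{u^i}(\Lambda\varepsilon)$. This proves (H3).

In both constructions, separation gives $K\le C/h$. ∎

**Proof of Theorem 5.3.**

*Step 1: The instances.* Put $\alpha=\lfloor\min\{c_1\varepsilon^{-2},T/K\}\rfloor$ for a small constant $c_1$. For small $\varepsilon$, we have $\alpha\ge1$. Present index $u^i$ for $\alpha K_i$ rounds, for each $i$, and then repeat $u^1$. By (H2) and (3), every $g_\omega$ with this sequence belongs to $\mathcal P(g,C_\star\varepsilon)$ for a suitable $C_\star$.

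Draw the $\omega_i$ independently. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,K_i\}$. Fix a policy, and let $\mathcal R$ be its Bayes regret over the first $\alpha K$ rounds. Let $\mathbb P_{ik}$ be the law of these rounds given $\omega_i=k$, and let $w_t$ be the posted residual.

*Step 2: Information.* Convexity of relative entropy, the chain rule and (H1) give

$$\mathrm{KL}(\mathbb P_{i0}\|\mathbb P_{ik})\le C\,\mathbb E_{i0}\sum_t\zeta_{ik}(w_t)^2\le2C\,\mathbb E\sum_t\zeta_{ik}(w_t)^2.$$

The last expectation is under the full prior. By (H2) and (3),

$$\sum_{i,k}\mathrm{KL}(\mathbb P_{i0}\|\mathbb P_{ik})\le C\varepsilon(\mathcal R+\alpha K\varepsilon).$$

If $\mathcal R\le\alpha K\varepsilon$ and $c_1$ is small, this sum is at most $K/16$.

*Step 3: Regret.* Let $X_{ik}$ be the fraction of the rounds of block $i$ with $w_t\in Q_{ik}$. Then $\sum_kX_{ik}\le1$. If $\mathcal R\le\alpha K\varepsilon$, then (H3), Pinsker's inequality and Cauchy–Schwarz give

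$$\mathcal R\ge\frac{\alpha\varepsilon}4\sum_{i,k}(1-\mathbb E_{ik}X_{ik})\ge\frac{\alpha\varepsilon}4\Big(\sum_i(K_i-1)-\frac K4\Big)\ge\frac{\alpha K\varepsilon}{16}.$$

So in every case $\mathcal R\ge c\min\{T\varepsilon,K/\varepsilon\}$. This is the lower bound.

*Step 4: The upper bound.* Take an instance in $\mathcal P(g,C_\star\varepsilon)$ and let $C_\star\varepsilon\le\delta\le1/4$. At its indices, every $\delta$-optimal residual of $\tilde g$ lies in $S_u(4\delta)$. Proposition 3.2(c), restricted to these indices, gives $N_{\tilde g}(\delta)\le CN_g(4\delta)$.

Smaller $\delta$ contribute at most $C_\star T\varepsilon$ to $\mathfrak R_{\tilde g}(T)$, and larger $\delta$ contribute at most a constant. Hence $\mathfrak R_{\tilde g}(T)\le C(T\varepsilon+\mathfrak R_g(T))$. Apply Theorem 5.1. ∎

### A.4 Proof for Typical Links

**Proof of Theorem 5.5.**

*Step 1: The random link.* By Lemma A.1, the $\varepsilon_0$-optimal residuals of all binary links in $\mathcal H(\beta,L)$ lie in $\mathcal K=[-B_0+\varrho,B_0-\varrho]$. Fix the following smooth functions:

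- a binary link $G_0$ with $G_0'<0$ on $(-B_0,B_0)$;
- functions $\chi_0,\chi_1,\chi_2$ of integral zero, compactly supported in $(-B_0,B_0)$, with $\chi_i(w)=w^i$ near $\mathcal K$;
- a function $\psi$ of integral zero, supported in $(-3,3)$, with $\psi(z)=z+3$ on $[-2,2]$.

Take $j_0\ge3$ with $2^{-j_0}\le\varrho/8$, and define

$$G(w)=G_0(w)+c_2\sum_{i=0}^2\xi_i\chi_i(w)+c_2\sum_{j\ge j_0}\frac{2^{-j\beta}}{j^3}\sum_k\xi_{jk}\,\psi(2^jw-k).$$

Here $k2^{-j}$ ranges over the multiples of $2^{-j}$ within $2^{-j}$ of $\mathcal K$. The coefficients are independent. Each $\xi_i$ is uniform on $[-1,1]$, and $\xi_{jk}$ has density proportional to $e^{-|t|}$ on $[-j,j]$.

Level $j$ has Hölder norm $O(j^{-2})$. All supports lie in one compact subset of $(-B_0,B_0)$, and all terms have integral zero. For small $c_2$, every realization of $G$ is therefore a binary link with uniformly bounded Hölder constant. So $g\in\mathcal H(\beta,L)$ for small $\sigma$. From now on, constants may depend on $\sigma$.

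It suffices to prove, for small $\varepsilon$, that $N_g(\varepsilon)$ is bounded by a random variable with expectation at most

$$C\varepsilon^{-z_\star}\log^C(1/\varepsilon).\tag{5}$$

Markov's inequality and the Borel–Cantelli lemma then give the almost sure upper bound along $\varepsilon=2^{-s}$. Proposition 3.2(c) extends it to all $\varepsilon$, and Proposition 3.2(b) gives the lower bound. For $\beta=2$, (5) is Proposition 3.2(a).

*Step 2: A deterministic cover for $\beta>2$.* Let $I\subset\mathcal K$ be the convex hull of the $\varepsilon_0$-optimal residuals. On $I$ we have $c_0\le g\le1-c_0$. Put $f=1/g$ and

$$F_u(w)=\frac{\Delta(u,w)}{V(u)g(w)}=f(w)-\frac{u+w}{V(u)}\ge0.$$

Then $F_u\le C\varepsilon$ on $S_u(\varepsilon)$, and $F_u''=f''$ does not depend on $u$. Nonnegativity at the midpoint gives the following fact.

(∗) If $F_u\le C\varepsilon$ at two points a distance $D$ apart, then $f''\le8C\varepsilon/D^2$ somewhere between them.

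For $H=h,2h,4h,\dots$, let $m(H)$ count the cells $[kH,(k+1)H]$ that meet

$$\{w\in I:|f''(w)|\le C_1H^{2\beta-2}/\varepsilon\},$$

where $C_1$ is a large constant. We claim that

$$N_g(\varepsilon)\le C\sum_{H\le C\varepsilon^{z_\star}}\big(1+m(H)\big).\tag{6}$$

First consider an index with $D_u\le h$, and choose $H$ with $H\le H_u<2H$. At an optimal residual, $f''\ge0$. By (∗) and continuity, the convex hull of $S_u(\varepsilon)$ contains a point where

$$|f''|\le C\varepsilon/D_u^2=CH_u^{2\beta-2}/\varepsilon.$$

So $S_u(\varepsilon)$ is covered by a cell counted in $m(H)$ and its two neighbors.

Now consider the indices with $D_u>h$, for which $H_u=h$. Removing the $m(h)$ counted cells from $I$ leaves at most $m(h)+1$ intervals. On each, $f''$ has constant sign and $|f''|>C_1\varepsilon/h^2$. It remains to cover the relevant residuals in one such interval by $O(1)$ intervals of length $h$.

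If $f''<0$ there, a point $w$ farther than $h$ from both ends has $F_u(w)\ge C_1\varepsilon/2$, because $F_u(w\pm h)\ge0$. For large $C_1$, it is not $\varepsilon$-optimal.

Suppose $f''>0$ there. Each relevant $w\in S_u(\varepsilon)$ has a partner in $S_u(\varepsilon)$ at distance greater than $h/2$. Let $w_1<w_2$ be relevant residuals in the interval, for indices $a_1$ and $a_2$, and suppose that $w_1$ has a partner $w'$ on its right.

We check that $F_{a_1}\le C\varepsilon$ at $\min\{w_2,w'\}$. This is clear at $w'$. If $w_2<w'$, note that $F_{a_1}-F_{a_2}$ is affine and at most $C\varepsilon$ at $w_1$ and $w'$. It is therefore at most $C\varepsilon$ at $w_2$, where also $F_{a_2}\le C\varepsilon$.

For large $C_1$, (∗) now gives $\min\{w_2,w'\}-w_1\le h/2$, and so $w_2-w_1\le h/2$. Thus the residuals with a partner on the right fit in one interval of length $h$. The same holds for partners on the left. This proves (6).

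*Step 3: Its expected size for $\beta>2$.* The function $g^3f''=2(g')^2-gg''$ is Hölder of order $\min\{\beta-2,1\}$. Also, $H^{\beta-2}\le H^{2\beta-2}/\varepsilon$ for $H\ge h$. Fix a cell that meets $\mathcal K$, and a point $w$ in the intersection. If the cell is counted, then at $w$

$$g\ge c_0/2,\qquad|2(g')^2-gg''|\le C\big(H^{2\beta-2}/\varepsilon+H\big).$$

The vector $(g,g',g'')(w)$ is bounded. It has a bounded density, because of $\xi_0,\xi_1,\xi_2$. The displayed event therefore has probability at most $C(H^{2\beta-2}/\varepsilon+H)$. Summing over the cells,

$$\mathbb E\,m(H)\le C\big(H^{2\beta-3}/\varepsilon+1\big).$$

Substitution in (6) gives (5).

If $g$ is $C^3$ and $f''$ has only simple zeros, the same bound on $m(H)$ holds deterministically, with a constant depending on $g$. This proves the first claim of Remark 5.6.

*Step 4: Raising one coefficient when $\beta<2$.* Write $r=2^{-j}$, and let $a_r=c_2\sigma r^\beta j^{-3}$ be the amplitude of level $j$ in $g$. Let $r_0$ be the smallest such $r$ with $c_0a_r>2\varepsilon$. Then $h\le r_0\le Ch\log^3(1/\varepsilon)$.

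Take an increasing grid of $O(1/\varepsilon)$ indices $u^i$ spanning $\mathcal U$, with mesh at most $\varepsilon$. Let $w_i$ be the largest optimal residual for $u^i$. The sequence $(w_i)$ is nonincreasing. Put $B_{jk}=(kr-3r,kr+3r)$. We use the following observation.

(∗∗) Suppose that $r\ge r_0$ and that some $w\in S_{u^i}(2\varepsilon)$ is within $2r$ of $kr$. After $\xi_{jk}$ is increased by at least one, the new $w_i$ lies in $B_{jk}$.

Indeed, revenue at $w$ rises by at least $c_0a_r>2\varepsilon$, while revenue outside $B_{jk}$ is unchanged.

*Step 5: Counting crossings.* For $r\ge r_0$, let $E_{ijk}$ be the event

$$kr-2r\le w_{i+1}\le kr<w_i\le kr+2r.$$

Condition on all coefficients except $\xi_{jk}$. Suppose the event holds at two values $\xi<\xi'$, and put $w'=w_i(\xi)$ and $w=w_{i+1}(\xi')$. Then $w<w'$. The revenue difference between $w'$ and $w$ is nonnegative at $(u^i,\xi)$ and nonpositive at $(u^{i+1},\xi')$.

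Changing $\xi$ to $\xi'$ raises this difference by at least $c_0(\xi'-\xi)a_r(w'-w)/r$. Changing $u^i$ to $u^{i+1}$ lowers it by at most $L_1\varepsilon(w'-w)$. Therefore

$$\xi'-\xi\le C\varepsilon r/a_r\le C.$$

The conditional probability of $E_{ijk}$ is thus at most $C(\varepsilon r/a_r)e^{-|\xi|}$, for any value $\xi$ at which the event holds.

If $\xi>j-2$, then $e^{-|\xi|}\le Cr$. Otherwise the interval $[\xi+1,\xi+2]$ has probability at least $ce^{-|\xi|}$, and on it $w_i\in B_{jk}$ by (∗∗). Removing the conditioning gives

$$\mathbb P(E_{ijk})\le C\frac{\varepsilon r}{a_r}\big(\mathbb P(w_i\in B_{jk})+r\big).$$

At level $j$ there are $O(1/r)$ intervals $B_{jk}$, and they have bounded overlap. Summing over $k$, $i$ and $j$, and using $\beta>1$, gives

$$\sum_{i,j,k}\mathbb P(E_{ijk})\le C\sum_{r\ge r_0}\frac r{a_r}\le C\frac{r_0}{a_{r_0}}\le C\frac{r_0}\varepsilon.$$

Let $Y$ count the cells $(kr_0,(k+1)r_0]$ that contain some $w_i$. Suppose that $w_i$ and $w_{i+1}$ lie in different cells. If their distance is less than $2r_0$, some $E_{ijk}$ holds with $r=r_0$. If it lies in $[r,2r)$ with $r_0\le r\le2^{-j_0}$, some $E_{ijk}$ holds at that scale. By monotonicity, there are only $O(1)$ larger jumps. Hence $\mathbb EY\le Cr_0/\varepsilon$.

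*Step 6: From optimal to nearly optimal residuals.* Let $2^{-j}=r_0$. Let $A_k$ be the event that $(kr_0,(k+1)r_0]$ contains an $\varepsilon$-optimal residual for some index. That residual is $2\varepsilon$-optimal at a grid index.

By (∗∗), adding one to $\xi_{jk}$ maps $A_k\cap\{\xi_{jk}\le j-1\}$ into the event that $B_{jk}$ contains some $w_i$. The shift changes the density by a factor of at most $e$. Therefore

$$\mathbb P(A_k)\le e\,\mathbb P(B_{jk}\text{ contains some }w_i)+Cr_0.$$

Summing over $k$ gives $\sum_k\mathbb P(A_k)\le C(\mathbb EY+1)\le Cr_0/\varepsilon$.

Each of these cells is covered by $\lceil r_0/h\rceil$ intervals of length $h\le H_u$. The resulting cover has expected size at most

$$C\frac{r_0^2}{h\varepsilon}\le C\varepsilon^{-(\beta-1)/\beta}\log^6(1/\varepsilon).$$

This is (5), and the proof is complete. ∎
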